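\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{observation}[theorem]{Observation}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\pos}{pos}

\title{Series-parallel lifts of general metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for $0<\e\le 1$, every $n$-point metric space is a $1$-Lipschitz image of a series-parallel graph with $n^{O(\log(\e^{-1}\log n))}$ vertices, in such a way that every walk lifts to the graph with its length increased by a factor of at most $1+\e$. For $\e\ge 1/n$ the exponent is optimal in the worst case, up to a constant factor, even if one allows planar graphs or graphs of treewidth $2^{(\log n)^{0.99}}$. Trees, in contrast, can require $2^{n^{\Omega(1)}}$ vertices to achieve any constant factor. We also show that the best factor achievable for all metrics by trees of polynomial size is $\Theta(\log n)$, resolving a problem of Bartal and Mendel (2004).
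\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Fix a metric space $(X,d)$ with $n$ points. A \emph{walk} is a finite sequence $W=\langle x_1,\ldots,x_m\rangle$ of points, and its length is
\[
\len(W):=\sum_{i=1}^{m-1}d(x_i,x_{i+1}).
\]
Consider a connected graph $H$ with nonnegative edge lengths and shortest-path distance $d_H$, together with a map $\pi$ from a subset of $V(H)$ onto $X$. We call $(H,\pi)$ a \emph{lift} of $X$ if
\[
d_H(\alpha,\beta)\ge d(\pi(\alpha),\pi(\beta))
\]
whenever $\pi(\alpha)$ and $\pi(\beta)$ are defined. The vertices of $\pi^{-1}(x)$ are the \emph{copies} of $x$. A lift of the walk $W$ is a sequence $\tilde W=\langle\tilde x_1,\ldots,\tilde x_m\rangle$ in which $\tilde x_i$ is a copy of $x_i$, and its length is measured in $d_H$. The pair $(H,\pi)$ has \emph{path distortion} $D$ if every walk $W$ has a lift with
\[
\len(\tilde W)\le D\cdot\len(W).
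\]

These definitions are due to Bartal and Mendel \cite{BM04}, who use the name \emph{multi-embedding}. They observed that a lift reduces metrical task systems (MTS) and the group Steiner tree problem on $X$ to the same problems on $H$, with a loss of $D$ and $2D$, respectively. One therefore wants $H$ to be both simple and small.

Random tree embeddings \cite{FRT04,CCGGP98} yield a lift to a tree with $O(n^2\log n)$ vertices and path distortion $O(\log n)$; see \cite{BM04}. This tree describes an ultrametric, and for ultrametrics the bound is tight already when $X$ is a path. General trees can do much better. For example, constant-degree expanders have lifts to trees of polynomial size with path distortion $3$. Bartal and Mendel \cite[\S5]{BM04} asked for the worst-case path distortion of trees of polynomial size.

\paragraph{Working directly on the metric.}
Ebrahimnejad and Lee \cite{EL22} designed an MTS algorithm that uses no random embedding. It runs on a DAG whose nodes are net points of $X$ at all scales. The nets favor points whose balls are large, so that the branching along any path telescopes and the DAG has at most $n^3$ source-sink paths. However, these paths again form an ultrametric lift, and the logarithmic loss of the random embedding remains.

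We show that this counting principle, applied to a different recursion, removes the loss almost entirely. Every metric space has a lift to a \emph{series-parallel} graph with path distortion $1+\e$ and, for fixed $\e>0$, only $n^{O(\log\log n)}$ vertices. There is no assumption on the dimension or the aspect ratio of $X$, or on the number of steps in a walk.

We also show that the $\log\log n$ in the exponent is necessary in the worst case, even for planar graphs and for graphs of much larger treewidth. The same lower bound gives the answer $\Theta(\log n)$ to the question of Bartal and Mendel. Finally, trees can need $2^{n^{\Omega(1)}}$ vertices for constant path distortion. Thus the required size drops sharply from treewidth one to treewidth two, and any further constant increase in treewidth changes only the constant in the exponent.

It follows that MTS on an arbitrary metric reduces to MTS on a somewhat larger series-parallel graph with a loss of $1+\e$. This is consistent with the fact that the spaces on which Bubeck, Coester, and Rabani \cite{BCR23} proved the tight $\Omega((\log n)^2)$ lower bound are series-parallel. Our results are structural, and we claim no new competitive or approximation ratio. (For group Steiner tree, the loss from tree embeddings was recently removed by other means; see \cite{BN26} and its references.)

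\paragraph{Other notions of embedding.}
Clan embeddings \cite{FL21} and copy tree embeddings \cite{HHZ22} are one-to-many embeddings into trees that also control the number of copies of a point. Nearly isometric embeddings into graphs of small treewidth are known when the metric is minor-free, either with additive error or in expectation \cite{CFKL20,FL21,CLPP23}. For general metrics, random embeddings into graphs of bounded treewidth require distortion $\Omega(\log n)$ \cite{CG04}. As the example of expanders shows, lower bounds for random embeddings do not automatically apply to lifts.

\section{Series-parallel graphs over a metric space}

Logarithms are in base two unless indicated otherwise. For $Y\subseteq X$, we write $B_Y(x,r):=\{y\in Y:d(x,y)\le r\}$. Commas denote concatenation of walks, as in $\len(u,W,v)$.

\paragraph{Graphs over $X$.}
A \emph{graph over $X$} is a graph $G$ with a map $\pi:V(G)\to X$ in which every edge $\alpha\beta$ has length $d(\pi(\alpha),\pi(\beta))$. By the triangle inequality, $\pi$ is $1$-Lipschitz. An edge of length zero joins two copies of the same point, and such edges can be contracted once a construction is complete.

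By \emph{series-parallel} we mean of treewidth at most two. This class is closed under contracting an edge, adding a pendant vertex, adding a vertex adjacent to both ends of an edge, gluing two graphs along an edge, and joining two disjoint graphs by a new edge.

\paragraph{Gadgets.}
For $u,v\in X$, a \emph{$(u,v)$-gadget} is a connected series-parallel graph over $X$ with a distinguished edge $\tilde u\tilde v$, its \emph{base}, such that $\pi(\tilde u)=u$ and $\pi(\tilde v)=v$. The vertices $\tilde u,\tilde v$ are distinct even when $u=v$. The \emph{size} of the gadget is the number of its other vertices. It \emph{carries} a walk $W$ \emph{with excess $\xi$} if $W$ has a lift $\tilde W$ satisfying
\[
\len(\tilde u,\tilde W,\tilde v)\le\len(u,W,v)+\xi.
\]

\subsection{Recursion on midpoints}

Here is the idea of the construction. To carry all walks of length $\ell$ from $u$ to $v$, we try every possible midpoint $p$ in parallel. For each one, we put in series a $(u,p)$-gadget and a $(p,v)$-gadget for length $\ell/2$. This is Savitch's recursion \cite{Sav70}, which Chekuri and P\'al \cite{CP05} used for optimization over walks. Over $O(\log n)$ scales it produces $n^{O(\log n)}$ vertices.

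Now round each midpoint to a \emph{portal} in a $\delta\ell$-net, in the spirit of \cite{Aro98}. This adds an $O(\delta)$ fraction of the length at each scale, so we can afford $\delta\approx\e/\log n$. If all balls of equal radius had equal volume, there would be about $|B_X(x,\ell)|/|B_X(x,\delta\ell)|$ relevant portals. As in \cite{EL22}, the product of these ratios over dyadic scales telescopes, here to $n^{O(\log(1/\delta))}$.

Two difficulties arise in general. First, the midpoint may lie in a sparse region while the rest of the walk passes through a dense one, and then nothing telescopes. We therefore cut the walk first at points with large balls, so that a dense piece never has to remember a sparse portal. Second, there may be far more than $\log n$ scales. We skip scales whenever a small ball holds most of the points.

\subsection{Main results}

The first theorem is proved in Section~\ref{sec:upper}, and the other two in Section~\ref{sec:lower}.

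\begin{theorem}\label{thm:upper}
Let $n\ge16$ and $0<\e\le\log n/\log\log n$. Every $n$-point metric space has a lift to a series-parallel graph with path distortion $1+\e$ and at most
\[
n^{O(\log(\e^{-1}\log n))}
\]
vertices. The map $\pi$ is defined on all vertices, and the lift can be built deterministically in time polynomial in this bound and the input size.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $t\ge1$ be an integer with $t+1\le n^c$, let $\e\ge1/n$, and suppose that
\[
\gamma:=\frac{\log n}{\e\log(t+1)}\ge\frac1c.
\]
Then there is an $n$-point metric space for which every lift with path distortion $1+\e$ and treewidth at most $t$ has at least $n^{c\log\gamma}$ vertices. If $t\ge\log n$, the same bound holds for every planar lift with path distortion $1+\e$, whatever its treewidth.
\end{theorem}

\begin{theorem}\label{thm:trees}
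There is a constant $c>0$ such that, for $1\le D\le c\log n$, some $n$-point metric space has no lift to a tree with path distortion $D$ and fewer than $2^{n^{c/D}}$ vertices.
\end{theorem}

For fixed $t\ge2$ and large $n$, the exponents in Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to a constant factor throughout the range $1/n\le\e\le\log n/\log\log n$. For $1/n\le\e\le1$ they still agree when $t=\lfloor2^{(\log n)^{0.99}}\rfloor$, and hence also for planar lifts.

\begin{corollary}
Fix $t\ge1$ and $a\ge3$. The least $D$ such that every $n$-point metric space has a lift with path distortion $D$, treewidth at most $t$, and at most $n^a$ vertices is $\Theta(\log n)$.
\end{corollary}

\begin{proof}
The upper bound is the tree lift recalled in the introduction. For the lower bound, apply Theorem~\ref{thm:lower} with the value $\e=\Theta(\log n)$ for which $\gamma=2^{2a/c}$.
\end{proof}

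\section{Construction of a series-parallel lift}\label{sec:upper}

We choose portals in Section~\ref{sec:portals}, and build the gadgets and bound their size in Section~\ref{sec:gadget}. Section~\ref{sec:heavy} treats walks near a ball that holds most of the points, and Section~\ref{sec:distortion} bounds the distortion. Set
\[
b:=\left\lceil\frac{28\log n}{\e}\right\rceil,\qquad M:=b^3,\qquad q:=\lceil\log(2M+3)\rceil,\qquad a:=8q+4.
\]
The hypotheses of Theorem~\ref{thm:upper} give $b\ge28\log\log n$ and $\log\log n\ge2$, so that
\begin{equation}\label{eq:b}
b\ge32\qquad\text{and}\qquad b^2\ge40(2+\log\log n).
\end{equation}
For nonempty $Y\subseteq X$ and $\ell>0$, define
\[
\vol(Y,r):=\max_{y\in Y}|B_Y(y,r)|,\qquad\Phi(Y,\ell):=|Y|\cdot\vol(Y,2\ell/M).
\]

\begin{proposition}\label{prop:gadget}
For every nonempty $Y\subseteq X$, every $\ell>0$, and all $u,v\in X$, there is a $(u,v)$-gadget $G(Y,\ell;u,v)$ such that:
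\begin{enumerate}
\item[(i)] Its size is at most $\Phi(Y,\ell)^a$.
\item[(ii)] It carries every walk $W$ in $Y$ of length at most $\ell$ with excess
\[
\frac{12\log\Phi(Y,\ell)}{b}\,\len(W)+\frac{\ell}{M}.
\]
\end{enumerate}
\end{proposition}

The proof is by induction on the positive integer $\Phi:=\Phi(Y,\ell)$. If $Y=\{y\}$, the triangle on $\tilde u$, $\tilde v$, and a copy of $y$ has size one and excess zero. From now on, assume that $|Y|\ge2$, and hence $\Phi\ge2$.

\subsection{Ranks and portals}\label{sec:portals}

Let $\rho:=2\ell/M^2$. For $y\in Y$, let $\rank(y)$ be the least integer $i\ge0$ such that
\[
|B_Y(y,\rho)|>2^{-2^i}|Y|.
\]
Doubly exponential thresholds of this kind are familiar from region growing \cite{Sey95}. Let $K$ be the least integer with $2^{2^K}>|Y|$. Every rank is at most $K$, and
\begin{equation}\label{eq:K}
2^{2^{K-1}}\le|Y|,\qquad1\le K\le1+\log\log n.
\end{equation}

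Let $r$ be the least radius with $\vol(Y,r)>|Y|/2$, and fix $z\in Y$ with $|B_Y(z,r)|>|Y|/2$. Note that $r>0$. Points of rank zero exist if and only if $r\le\rho$, and in that case $z$ is one of them.

The following net is a variant of the greedy net of \cite{EL22}. Scan $Y$ in order of nondecreasing rank, starting from $z$ if it has rank zero. Select a point $y$ whenever $B_Y(y,\rho)$ is disjoint from the balls of radius $\rho$ about all previously selected points. Let $N_i$ be the set of selected points of rank at most $i$.

\begin{lemma}\label{lem:net}
We have $|N_i|<2^{2^i}$ for every $i$, and $N_0\subseteq\{z\}$. Every $y\in Y$ has a portal $p(y)\in N_{\rank(y)}$ with $d(y,p(y))\le2\rho$.
\end{lemma}

\begin{proof}
The balls about the points of $N_i$ are disjoint, and each has more than $2^{-2^i}|Y|$ points. In particular $|N_0|\le1$, and $z$ is selected first if any point has rank zero. If $y$ is selected, put $p(y):=y$. Otherwise its ball meets the ball of a point selected earlier, which we take as $p(y)$.
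\end{proof}

\subsection{The gadget and its size}\label{sec:gadget}

\paragraph{The skeleton.}
For bookkeeping, we orient the edges of the skeleton and call them arcs. Begin with the single arc $\tilde u\tilde v$, and perform stages $i=0,1,\ldots,K$, each consisting of $q$ rounds. In a round of stage $i$, for every arc $\alpha\beta$ present at the start of the round and every $p\in N_i$, add a new copy $\tilde p$ of $p$ and the arcs $\alpha\tilde p$ and $\tilde p\beta$. No arc is ever removed. If $E_i$ is the set of arcs after stage $i$, then
\begin{equation}\label{eq:E}
|E_i|=\prod_{j=0}^i(1+2|N_j|)^q\le\prod_{j=0}^i2^{q2^{j+1}}\le2^{q2^{i+2}}.
\end{equation}

\begin{observation}\label{obs:subdivide}
Let $\alpha\beta$ be an arc present before stage $i$, and let $p_1,\ldots,p_k\in N_i$ with $0\le k\le2^q-1$. Then $E_i$ contains a directed path from $\alpha$ to $\beta$ whose internal vertices are copies of $p_1,\ldots,p_k$, in this order. Indeed, use the first round to insert the middle term of the sequence, and recurse on the two new arcs.
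\end{observation}

\paragraph{Attachments.}
Define $Z:=B_Y(z,2\ell/M)$, and cover it by the sets
\[
Z_0:=B_Z(z,br),\qquad Z_j:=\{y\in Z:b^{j-1}r<d(z,y)\le b^{j+1}r\}\quad(j\ge1).
\]
Put $\ell_j:=b^{j+2}r$. We obtain $G(Y,\ell;u,v)$ from the skeleton in three steps. A gadget is glued to an arc by identifying its base with that arc, and gadgets for empty sets are omitted.
\begin{enumerate}
\item[(a)] To every skeleton vertex other than $\tilde u,\tilde v$, attach a pendant copy of each point of $Y$.
\item[(b)] For every $1\le i\le K$ and every arc $\alpha\beta\in E_i$ with $\alpha\ne\tilde u$, glue $G(Y_{\alpha,i},\ell/M;\pi(\alpha),\pi(\beta))$ to $\alpha\beta$, where
\[
Y_{\alpha,i}:=\{y\in B_Y(\pi(\alpha),2\ell/M):\rank(y)\ge i\}.
\]
\item[(c)] If $N_0=\{z\}$, then to every arc of $E_0$ joining two copies of $z$, glue all the gadgets $G(Z_j,\ell_j;z,z)$ for $j\ge0$.
\end{enumerate}
These operations preserve the class of series-parallel graphs. The next lemma shows that the induction hypothesis supplies every gadget used.

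\begin{lemma}\label{lem:potential}
In (b) we have $\Phi(Y_{\alpha,i},\ell/M)\le2^{-2^{i-1}}\Phi$. In (c) we have $\Phi(Z_j,\ell_j)\le\Phi/2$ for each nonempty $Z_j$, and $\sum_j\Phi(Z_j,\ell_j)\le3\Phi/2$.
\end{lemma}

\begin{proof}
Each of the sets $Y_{\alpha,i}$ and $Z_j$ lies in a ball of radius $2\ell/M$ centered in $Y$, and so has at most $\Phi/|Y|$ points. It remains to bound the second factor of the potential.

In (b), the relevant radius is $2\ell/M^2=\rho$. Since all points of $Y_{\alpha,i}$ have rank at least $i$, we get $\vol(Y_{\alpha,i},\rho)\le2^{-2^{i-1}}|Y|$.

For $Z_0$, the radius is $2\ell_0/M=2r/b<r$, so the second factor is at most $|Y|/2$ by the minimality of $r$. For $j\ge1$, it is at most $|Z_j|$. These sets lie in $Y\setminus B_Y(z,r)$, which has fewer than $|Y|/2$ points, and no point belongs to more than two of them. Hence $|Z_j|\le|Y|/2$ and $\sum_{j\ge1}|Z_j|\le|Y|$.
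\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}(i)]
By \eqref{eq:K} and \eqref{eq:E}, the skeleton has at most $|E_K|\le|Y|^{8q}$ vertices besides $\tilde u,\tilde v$. Including the pendant vertices, this gives at most $|Y|^{8q+2}\le\Phi^a/4$. By Lemma~\ref{lem:potential} and induction, the gadgets in (b) have total size at most
\[
\sum_{i\ge1}2^{8q\cdot2^{i-1}}\,2^{-a2^{i-1}}\Phi^a=\sum_{i\ge1}16^{-2^{i-1}}\Phi^a\le\Phi^a/4.
\]
Those in (c) have total size at most $2^{4q}\cdot3(\Phi/2)^a\le\Phi^a/4$.
\end{proof}

\subsection{Walks near a heavy ball}\label{sec:heavy}

\begin{observation}\label{obs:chop}
For $\lambda>0$, any walk $W$ can be divided into consecutive blocks of length at most $\lambda$ using at most $\len(W)/\lambda$ cuts. Indeed, if we repeatedly take the longest possible block, then every block but the last has length more than $\lambda$ once the step leaving it is included.
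\end{observation}

The base of a $(z,z)$-gadget has length zero. Such a gadget can therefore be traversed repeatedly at no extra cost, and several gadgets with the same base can be used one after another.

\begin{lemma}\label{lem:long}
Let $x\in X$, $\lambda>0$, $\theta\ge0$, and $U\subseteq B_X(x,\lambda/b)$. Suppose that an $(x,x)$-gadget carries every walk $W$ in $U$ of length at most $\lambda$ with excess $\theta\len(W)+\lambda/M$. Then it carries every walk $W$ in $U$, of any length, with excess $(\theta+3/b)\len(W)+\lambda/M$.
\end{lemma}

\begin{proof}
Divide $W$ as in Observation~\ref{obs:chop}, and carry the blocks in turn. Each cut costs at most $2\lambda/b$ for the return to $x$, plus $\lambda/M$ for the additional block. There are at most $\len(W)/\lambda$ cuts.
\end{proof}

The next lemma removes the dependence on the aspect ratio. It uses the overlap between the sets $Z_j$, much as overlapping shells are used in \cite{BM04}.

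\begin{lemma}\label{lem:annuli}
Every walk $W$ in $Z$ can be divided into consecutive nonempty walks $W_1,\ldots,W_k$, with $W_s$ contained in some $Z_{j(s)}$, such that
\[
\sum_{s=1}^k\left(\len(z,W_s,z)+\frac{\ell_{j(s)}}{M}\right)\le\left(1+\frac8b\right)\len(z,W,z)+r.
\]
\end{lemma}

\begin{proof}
The \emph{height} of a time is the distance from $z$ to the point visited at that time. For $j\ge1$, consider the maximal time intervals on which the height exceeds $b^{j-1}r$. Call such an interval a \emph{$j$-excursion} if the height exceeds $b^jr$ somewhere on it, and let $e_j$ be the number of $j$-excursions. Along the closed walk $(z,W,z)$, the height crosses $[b^{j-1}r,b^jr]$ at least $2e_j$ times. These ranges have disjoint interiors, so
\begin{equation}\label{eq:cross}
\len(z,W,z)\ge\sum_{j\ge1}2e_j(b^j-b^{j-1})r\ge\sum_{j\ge1}e_jb^jr.
\end{equation}

The \emph{type} of a time is the largest $j$ for which it lies in a $j$-excursion, or zero if there is none. A time of height more than $b^{j+1}r$ lies in a $(j+1)$-excursion. Hence the point visited at a time of type $j$ belongs to $Z_j$. Let $W_1,\ldots,W_k$ be the maximal runs of constant type, and let $j(s)$ be the type of $W_s$.

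Consider a boundary between two runs, and let $j\ge1$ be the larger of their types. This boundary is one of the two ends of a $j$-excursion, and on its other side the height is at most $b^{j-1}r$. Inserting $z$ there adds at most $2b^{j-1}r$ to the length. Also, each of the two adjacent runs has $\ell_{j(s)}/M\le b^{j-1}r$. If $k\ge2$, every run is adjacent to a boundary, so the sum in the lemma exceeds $\len(z,W,z)$ by at most
\[
\sum_{j\ge1}2e_j\cdot4b^{j-1}r\le\frac8b\len(z,W,z).
\]
If $k=1$, the only additional term is $b^{j(1)-1}r$. It is at most $r$ when $j(1)=0$, and at most $\len(z,W,z)/b$ otherwise, by \eqref{eq:cross}.
\end{proof}

\subsection{Bounding the distortion}\label{sec:distortion}

\begin{proof}[Proof of Proposition~\ref{prop:gadget}(ii)]
Put $\theta:=12(\log\Phi-1)/b$. By Lemma~\ref{lem:potential} and induction, every gadget in (b) and (c) satisfies (ii) with a coefficient of at most $\theta$ in front of the length.

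Let $W=\langle x_1,\ldots,x_m\rangle$ be a walk in $Y$ of length at most $\ell$. Divide it into at most $1+M\len(W)/\ell\le M+1$ blocks of length at most $\ell/M$. For each $0\le i\le K$ and each block, give an \emph{$i$-mark} to the first and the last time $t$ in the block with $\rank(x_t)\le i$, if such times exist. Let $T_i$ be the set of times having a $j$-mark for some $j\le i$. The set $T_K$ contains both ends of every block, and
\begin{equation}\label{eq:T}
|T_K|\le2(K+1)\left(1+M\len(W)/\ell\right).
\end{equation}

There are at most $2(M+1)\le2^q-1$ times with an $i$-mark, and their portals lie in $N_i$. Apply Observation~\ref{obs:subdivide} one stage at a time, starting from the base. We obtain copies $\alpha_t$ of $p(x_t)$, for $t\in T_K$, such that for every $i$ the sequence
\[
P_i:=\bigl\langle\tilde u,\ (\alpha_t:t\in T_i),\ \tilde v\bigr\rangle,
\]
ordered by time, is a directed path in $E_i$.

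In the walk $(u,W,v)$, replace $x_t$ by the triple $p(x_t),x_t,p(x_t)$ for every $t\in T_K$. Each replacement adds at most $8\rho$ to the length. We lift the triple to $\alpha_t$, the pendant copy of $x_t$ at $\alpha_t$, and $\alpha_t$ again, which preserves its length. The first step, the last step, and any step directly between two triples lift to arcs of $P_K$, also with no change in length.

It remains to lift the walks $W_t:=\langle x_{t+1},\ldots,x_{t'-1}\rangle$, where $t$ and $t'>t+1$ are consecutive elements of $T_K$. Such times lie in one block. Hence $\lambda_t:=\len(x_t,W_t,x_{t'})\le\ell/M$, and every point of $W_t$ is within distance $\ell/M+2\rho\le2\ell/M$ of $p(x_t)$. Let $i$ be least with $t,t'\in T_i$. Then $\alpha_t\alpha_{t'}$ is an arc of $P_i$, and so belongs to $E_i$.

\medskip\noindent\emph{Case $i\ge1$.} We claim that all points of $W_t$ have rank at least $i$. Otherwise the block has $(i-1)$-marks $f\le f'$, with a time of $W_t$ between them. As no time strictly between $t$ and $t'$ is marked, we get $f\le t<t'\le f'$. An $i$-mark in $[f,f']$ must equal $f$ or $f'$. Therefore $t,t'\in T_{i-1}$, contrary to the choice of $i$.

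Thus $W_t$ is a walk in $Y_{\alpha_t,i}$ of length at most $\ell/M$. The gadget glued to $\alpha_t\alpha_{t'}$ in (b) carries it with excess at most $\theta\lambda_t+\ell/M^2=\theta\lambda_t+\rho/2$.

\medskip\noindent\emph{Case $i=0$.} Here $p(x_t)=p(x_{t'})=z$ and $r\le\rho$, and $W_t$ is a walk in $Z$. Divide it according to Lemma~\ref{lem:annuli}. Since $Z_j\subseteq B_X(z,\ell_j/b)$, we may use Lemma~\ref{lem:long} to carry each run in the corresponding gadget from (c). Relative to $\len(z,W_t,z)$, the total excess is at most
\[
\frac8b\len(z,W_t,z)+\left(\theta+\frac3b\right)\len(W_t)+r\le\left(\theta+\frac{11}{b}\right)\lambda_t+2\rho,
\]
where we used $\len(z,W_t,z)\le\lambda_t+4\rho$ and $b\ge32$.

\medskip
Since $\sum_t\lambda_t\le\len(W)$, the gadget carries $W$ with excess $(\theta+11/b)\len(W)+10\rho|T_K|$. By \eqref{eq:b}, \eqref{eq:K}, and \eqref{eq:T},
\[
10\rho|T_K|\le40(K+1)\left(\frac{\ell}{M^2}+\frac{\len(W)}{M}\right)\le\frac{\ell}{M}+\frac{\len(W)}{b}.
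\]
As $\theta+12/b=12(\log\Phi)/b$, this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For every $u\in X$ and every positive distance $R$ from $u$ to a point of $X$, take the gadget $G(B_X(u,R),bR;u,u)$. Join these gadgets in a chain by single edges to form a series-parallel graph $H$ over $X$. Every potential is at most $n^2$, so $|V(H)|\le n^2(n^{2a}+2)$, and $a=O(\log(\e^{-1}\log n))$. Every recursive call creates at least one vertex, which gives the bound on the running time.

Constant walks lift trivially. Let $W$ be any other walk, let $u$ be its first point, and let $R\le\len(W)$ be its greatest distance from $u$. By Proposition~\ref{prop:gadget} and Lemma~\ref{lem:long}, there is a lift with
\[
\len(\tilde u,\tilde W,\tilde v)\le\len(u,W,u)+\frac{24\log n+3}{b}\len(W)+\frac{R}{b^2}.
\]
The first and last steps on the left are at least as long as the first and last steps of $(u,W,u)$. Removing them gives
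\[
\len(\tilde W)\le\left(1+\frac{28\log n}{b}\right)\len(W)\le(1+\e)\len(W).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{sec:lower}

In Section~\ref{sec:spaces} we define spaces whose geodesics encode long strings. We then show that, when a geodesic has a short lift, a single vertex of $H$ predicts many letters of its string. This is possible for every string only if $H$ has many vertices. Section~\ref{sec:separators} obtains the predictions from separators, and Section~\ref{sec:trees} obtains many more when $H$ is a tree. The parameters in this section are unrelated to those of Section~\ref{sec:upper}.

\subsection{Spaces with many geodesics}\label{sec:spaces}

Fix integers $N\ge b\ge2$ and $h\ge1$, and put $m:=b^h$. For $0<j<m$, let $R(j)$ be the largest power of $b$ dividing $j$. For $0\le i\le m$, define
\[
P(i):=\{j:0<j<m,\ |i-j|<R(j)\}.
\]
The points of $X(b,h,N)$ are the pairs $x=(i,\sigma)$ with $\sigma\in[N]^{P(i)}$. We call $\pos(x):=i$ the \emph{position} of $x$, and $\sigma_j$ its \emph{label at $j$}. Join $(i,\sigma)$ to $(i+1,\sigma')$ by an edge of length one if $\sigma$ and $\sigma'$ agree on $P(i)\cap P(i+1)$, and let $d$ be the shortest-path metric.

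Equivalently, one takes a layered graph with complete bipartite graphs between consecutive layers and recursively substitutes it for its own edges, as in the construction of diamond graphs \cite{GNRS04}. Layered graphs also underlie the theorem of Karchmer and Wigderson \cite{KW90} that Savitch's recursion is optimal for monotone formulas. Theorem~\ref{thm:lower} can be viewed as a multiscale metric counterpart, though its proof does not use that result.

Every string $\sigma\in[N]^{m-1}$ defines a geodesic $\langle x_0,\ldots,x_m\rangle$ of length $m$, with $x_i:=(i,\sigma|_{P(i)})$. Every point lies on such a geodesic, and $P(0)=\emptyset$, so the graph is connected. The set $P(i)$ has at most two elements for each of the $h$ possible values of $R(j)$, and therefore
\[
|X(b,h,N)|\le(m+1)N^{2h}\le N^{4h}.
\]
A lift of a space gives a lift of any subspace by restricting $\pi$. Thus, whenever $N^{4h}\le n$, we may add points to obtain exactly $n$ while preserving our lower bounds.

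\begin{observation}\label{obs:label}
The function $\pos$ is $1$-Lipschitz. If $|\pos(y)-j|+d(x,y)<R(j)$, then $x$ and $y$ have the same label at $j$. Indeed, every vertex on a shortest path between them has a label at $j$, and adjacent vertices agree on it.
\end{observation}

Now fix a lift $(H,\pi)$ of this space, and let $S:=|V(H)|$. For $w\in V(H)$, let $\bar w\in X$ be the image of a vertex nearest to $w$ in the domain of $\pi$, and put $\pos(w):=\pos(\bar w)$. For every $v$ in the domain of $\pi$,
\begin{equation}\label{eq:steiner}
d(\bar w,\pi(v))\le2d_H(w,v).
\end{equation}
Given a string $\sigma$, we write $\langle v_0,\ldots,v_m\rangle$ for a shortest lift of its geodesic. Let $C_i$ be a shortest path in $H$ from $v_i$ to $v_{i+1}$, and let $g_i\ge1$ be its length.

A \emph{guess} is a pair $(j,\nu)$ with $0<j<m$ and $\nu\in[N]$. It is \emph{correct} for $\sigma$ if $\sigma_j=\nu$.

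\begin{lemma}\label{lem:count}
Consider $L$ lists of at most $A$ guesses each, and an integer $\kappa\ge1$. Suppose that for every $\sigma\in[N]^{m-1}$, some list contains correct guesses for $\kappa$ distinct indices. Then $L\ge(\kappa N/(eA))^\kappa$.
\end{lemma}

\begin{proof}
Choose $\sigma$ uniformly at random. Any $\kappa$ guesses with distinct indices are all correct with probability $N^{-\kappa}$. A union bound gives $1\le L(eA/\kappa)^\kappa N^{-\kappa}$.
\end{proof}

\subsection{Graphs with small separators}\label{sec:separators}

Suppose that $(H,\pi)$ has path distortion $1+\e$, that $b\ge100$ is a power of $100$, and that $h\ge2$. The \emph{scales} are the numbers $s=100b,100^2b,\ldots,m$. There are $J:=(h-1)\log_{100}b$ of them.

A \emph{landmark system} assigns to each vertex $v$ a set $\Lambda(v)\subseteq V(H)$, with the following property. For every scale $s$ and every connected subgraph $C$ of total length at most $16(1+\e)s$, there is a vertex $w$ of $C$ such that
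\begin{equation}\label{eq:landmark}
d_H(w,\Lambda(v))\le\frac{s}{50b}\qquad\text{for every vertex $v$ of $C$.}
\end{equation}

Call a set of vertices a \emph{separator} of a graph if each component left by its removal has at most half of the graph's vertices. We use two standard facts. A graph of treewidth at most $t$ has a separator with at most $t+1$ vertices \cite{RS86}. A connected planar graph with nonnegative edge lengths has a separator that is the union of three shortest paths \cite{LT79,Tho04}.

\begin{lemma}\label{lem:landmarks}
If $H$ has treewidth at most $t$, then it has a landmark system with $|\Lambda(v)|\le(t+1)(1+\log S)$ for all $v$. If $H$ is planar, then it has one with $|\Lambda(v)|\le5000(1+\e)bJ(1+\log S)$.
\end{lemma}

\begin{proof}
Remove a separator from $H$ and recurse on the components. Call $H$ and all components that arise \emph{pieces}. Every vertex lies in at most $1+\log S$ pieces. A connected subgraph $C$ meets the separator of the smallest piece containing it, and we take $w$ in this intersection.

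In the first case, let $\Lambda(v)$ be the union of the separators of the pieces containing $v$. Then $w\in\Lambda(v)$ for every vertex $v$ of $C$.

In the planar case, consider a piece containing $v$, one of its three separating paths $Q$, and a scale $s$. Let $Q'$ be the set of vertices of $Q$ within distance $16(1+\e)s$ of $v$ in the piece. Since $Q$ is a shortest path of the piece, $Q'$ lies in a subpath of length at most $32(1+\e)s$. It therefore has an $s/(50b)$-net with at most $1+1600(1+\e)b$ vertices. Let $\Lambda(v)$ be the union of these nets over all pieces, paths, and scales. If $v$ lies in $C$, then $C$ connects $v$ to $w$ inside the piece, so $w$ belongs to the corresponding set $Q'$.
\end{proof}

\begin{lemma}\label{lem:predict}
Suppose that $J\ge16$ and $\e b\le J/600$. If $H$ has a landmark system with $|\Lambda(v)|\le A$ for all $v$, then $S\ge(\kappa N/(eA))^\kappa$ for $\kappa:=\lceil J/8\rceil$.
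\end{lemma}

\begin{proof}
We define one list for each vertex $v$. For $w'\in\Lambda(v)$, put $\Delta:=|\pos(w')-\pos(v)|$. If $\Delta\ge1$, let $r$ be the largest power of $b$ not exceeding $\Delta$, and let $j\in[0,m]$ be a multiple of $r$ nearest to $\pos(w')$. If $0<j<m$, then $\bar w'$ has a label $\nu$ at $j$, and we add $(j,\nu)$ to the list. These lists do not depend on any string.

Now fix $\sigma$, and note that $\sum_i(g_i-1)\le\e m$. For each scale $s$, partition $\{0,\ldots,m-1\}$ into intervals of $s$ consecutive integers. Call such an interval $I$ \emph{good} if
\begin{equation}\label{eq:good}
\sum_{i\in I}g_i\le16(1+\e)s\qquad\text{and}\qquad\max_{i\in I}g_i\le\frac{s}{50b}.
\end{equation}
For a good interval $I$, let $w_I$ be the vertex given by \eqref{eq:landmark} for $C=\bigcup_{i\in I}C_i$, and choose $i(I)\in I$ with $w_I\in C_{i(I)}$. Say that $s$ is \emph{useful} for $\tau\in\{0,\ldots,m-1\}$ if the interval $I$ of scale $s$ containing $\tau$ is good and $|\tau-i(I)|\ge s/4$.

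\medskip\noindent\emph{Some $\tau$ has many useful scales.} Choose $\tau$ uniformly at random. At each scale, the first condition of \eqref{eq:good} fails with probability at most $1/16$, by Markov's inequality. The probability that $I$ is good but $|\tau-i(I)|<s/4$ is at most $1/2$.

We bound the failures of the second condition over all scales at once. If $g_i>s/(50b)$, then $g_i>2$, and hence $s<100b(g_i-1)$. The scales satisfying this inequality sum to at most $102b(g_i-1)$. At scale $s$, the interval containing $i$ also contains $\tau$ with probability $s/m$. Summing over $i$, the second condition fails at no more than $102\e b$ scales in expectation. Thus we can fix $\tau$ whose number of useful scales is at least
\[
\frac{7J}{16}-102\e b\ge\frac J4.
\]

\noindent\emph{Useful scales give correct guesses.} Let $s$ be useful for $\tau$, with interval $I$, and write $i:=i(I)$. Take $w'\in\Lambda(v_\tau)$ within distance $s/(50b)$ of $w_I$. By \eqref{eq:steiner} and \eqref{eq:good},
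\[
d(\bar w',x_i)\le2\left(\frac{s}{50b}+g_i\right)<\frac{s}{10b}.
\]
Let $\Delta,r,j$ be the quantities defined above for $v_\tau$ and $w'$. Since $s/4\le|\tau-i|\le s$, we have $s/5\le\Delta\le2s$, and so $r>\Delta/b\ge s/(5b)$. Consequently
\[
|\pos(w')-j|+d(\bar w',x_i)<\frac r2+\frac r2=r.
\]
If $0<j<m$, then $r\le R(j)$, and Observation~\ref{obs:label} shows that the guess made from $w'$ is correct.

Finally, $|j-\tau|$ lies between $\Delta/2\ge s/10$ and $3\Delta/2\le3s$. Different useful scales therefore give different values of $j$, and at most two of them give $j\in\{0,m\}$. The list of $v_\tau$ thus has correct guesses for at least $J/4-2\ge J/8$ distinct indices. Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $T:=t+1$. Taking $c$ small, we may assume that $T\le n^{1/1000}$ and that $\gamma$ exceeds any required absolute constant. Let $b$ be the largest power of $100$ not exceeding $\gamma^{1/2000}$, and set
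\[
N:=(bT)^6,\qquad h:=\left\lfloor\frac{\log n}{4\log N}\right\rfloor.
\]
Then $N^{4h}\le n$ and $\log b=\Theta(\log\gamma)$. Since $\gamma\le n\log n\le n^2$, we have $b\le n^{1/1000}$, which gives $h\ge20$ and $J\ge16$. Moreover,
\[
J=\Theta\!\left(\frac{\log n\cdot\log b}{\log b+\log T}\right)=\Omega\!\left(\frac{\log n}{\log T}\right)=\Omega(\e\gamma),
\]
so $\e b\le J/600$ when $\gamma$ is large.

If $H$ has treewidth at most $t$, then Lemma~\ref{lem:landmarks} allows us to take
\[
A:=5000\,bT^2(1+\log S).
\]
The same value works when $H$ is planar and $t\ge\log n$, because then $J\le\log n\le T$ and $1+\e\le T$.

Suppose that $S<N^{\kappa/2}$. Then $1+\log S\le\kappa\log N$, and since $b$ is large,
\[
\frac{\kappa N}{eA}\ge\frac{N}{5000e\,bT^2\log N}\ge\sqrt N.
\]
This contradicts Lemma~\ref{lem:predict}. We conclude that
\[
\log S\ge\frac\kappa2\log N=\Omega(h\log N\log b)=\Omega(\log n\log\gamma).\qedhere
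\]
\end{proof}

\subsection{Trees}\label{sec:trees}

The argument above extracts about $\log b$ letters from each of the $h$ levels. In a rooted tree, a vertex determines its entire path to the root, and this path reveals $\Omega(b)$ letters at a single level.

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Take $h:=\lceil1600D\rceil$ and $N=b:=\lfloor n^{1/(4h)}\rfloor$. If $c$ is small, then $b\ge1000$. Suppose that $H$ is a tree and has path distortion $D$, and root it arbitrarily. A \emph{level} is a number $r\in\{1,b,\ldots,b^{h-1}\}$, and for a given level we write $s:=br$.

We define one list for each vertex $v$ and level $r$. For every multiple $j$ of $r$ with $0<j<m$ and $|j-\pos(v)|\le s/4$, find the first vertex $w$ on the path from $v$ to the root with $|\pos(w)-j|\le r/4$. If there is one, guess the label of $\bar w$ at $j$. This gives $Sh$ lists of at most $b$ guesses each.

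\medskip\noindent\emph{An interval with few long steps.} Fix $\sigma$. At level $r$, call $i$ \emph{long} if $g_i>r/20$, and partition $\{0,\ldots,m-1\}$ into intervals of $s$ consecutive integers. For any $g>0$,
\[
\sum_{\text{levels }r<20g}\min(g,br)\le4g.
\]
Indeed, the terms with $br\le g$ sum to at most $2g$, and at most two levels lie strictly between $g/b$ and $20g$. Summing over all $g=g_i$ gives at most $4Dm\le hm/400$. By averaging, there are a level $r$ and an interval $I$ at that level such that $\min(g_i,s)$, summed over the long $i\in I$, is at most $s/400$. No term of this sum can equal $s$, so
\[
\sum_{\text{long }i\in I}g_i\le\frac{s}{400}.
\]
Call a multiple $j$ of $r$ \emph{spoiled} if $|i-j|\le2g_i+r/4$ for some long $i\in I$. A long index $i$ spoils at most $4g_i/r+3/2\le34g_i/r$ multiples. Hence at most $b/10$ multiples are spoiled in total.

\medskip\noindent\emph{Reading labels on the way to the root.} Let $w^*$ be the highest vertex of the subtree $\bigcup_{i\in I}C_i$. One of the two ends $\tau$ of $I$ satisfies $|\tau-\pos(w^*)|\ge s/4$. The path $Q$ from $v_\tau$ to $w^*$ is an initial segment of the path from $v_\tau$ to the root, and each of its edges belongs to some $C_i$ with $i\in I$.

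There are at least $b/4-1-b/10\ge b/8$ unspoiled multiples $j$ of $r$ that lie strictly between $\tau$ and $\pos(w^*)$ and within distance $s/4$ of $\tau$. Fix one of them. Some edge of $Q$ has one end at position at most $j$ and the other at position at least $j$. If this edge belongs to $C_i$, then by \eqref{eq:steiner} both positions are within $2g_i$ of $i$, and so is $j$. As $j$ is unspoiled, $i$ is not long. Both positions are therefore within $4g_i\le r/5$ of $j$.

It follows that the list of $(v_\tau,r)$ makes a guess at $j$, using a vertex $w$ of $Q$. Choose $i'\in I$ with $w\in C_{i'}$. Then $|i'-j|\le2g_{i'}+r/4$, so $i'$ is not long either. Hence
\[
|\pos(w)-j|+d(\bar w,x_{i'})\le\frac r4+\frac r{10}<R(j),
\]
and the guess is correct by Observation~\ref{obs:label}.

Lemma~\ref{lem:count} with $\kappa:=\lceil b/8\rceil$ now gives $Sh\ge(b/(8e))^{b/8}\ge2^{b/8}$. Since $S\ge m\ge h$, we obtain $S\ge2^{b/16}$, and $b/16\ge n^{c/D}$ when $c$ is small enough.
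\end{proof}

\end{document}
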